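# Donsker's Theorem and a Bahadur Representation for Center-Outward Ranks in Dimension $d$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In $\mathbb R^d$, the empirical center-outward distribution function $F_n$ is at distance at least of order $n^{-1/d}$ from its population version. From dimension four on, the remainder of a linearization is therefore not negligible on the root-$n$ scale. We show that this obstacle only affects expectations. In every dimension, smooth linear statistics $\sum_i\eta(Z_i,F_n(Z_i))$ of the empirical optimal coupling are sub-Gaussian on the scale $\sqrt n$. Once centered at their means, they are sums of i.i.d. variables up to $o(\sqrt n)$ in quadratic mean. A Donsker theorem follows, and so does a Chernoff–Savage theorem for center-outward rank statistics under fixed alternatives. There is no smoothing or regularization, the grids need only converge weakly, and Cauchy tails are allowed. The proofs rest on an exact finite-sample formula for the Laplace transform of these statistics.

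*Keywords:* multivariate ranks; optimal transport; Donsker theorem; Bahadur representation; Chernoff–Savage theorem; matrix-tree theorem.

## 1. Introduction

On the real line, the Glivenko–Cantelli theorem is only the first step in the asymptotic theory of empirical distribution functions. Inference rests on the next steps, which describe fluctuations.

In $\mathbb R^d$, Hallin, del Barrio, Cuesta-Albertos and Matrán (2021), building on Chernozhukov et al. (2017), defined an empirical distribution function $F_n$ by optimally assigning the sample to a grid in the unit ball. They showed that the resulting ranks and signs are distribution-free, and they proved a Glivenko–Cantelli theorem. Their paper closes by asking for Donsker theorems, Bahadur representations and laws of the iterated logarithm. We obtain the first two, in every dimension.

### 1.1. Rank statistics away from the null hypothesis

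Distribution-freeness describes the ranks alone. The joint behavior of the observations $Z_i$ and their ranks is described by the statistics
$$S_n(\eta):=\sum_{i=1}^n\eta\big(Z_i,F_n(Z_i)\big).\tag{1.1}$$
The choice $\eta(z,u)=h(z)J(u)$ gives L-statistics. It also governs two-sample rank statistics with score $J$ under a fixed alternative, where $h(z)$ is the probability that an observation at $z$ belongs to the first sample.

For $d=1$, three properties of (1.1) are classical (Chernoff and Savage 1958; Bahadur 1966; Hájek 1968).

**(C)** *It concentrates around its mean on the scale $\sqrt n$.*

**(B)** *On that scale, it is asymptotically a sum of i.i.d. variables.*

**(D)** *As a process indexed by $\eta$, it has a Gaussian limit.*

The usual proofs expand $\eta$ around the population distribution function $F$. The remainder has the size of $\sum_i|F_n(Z_i)-F(Z_i)|^2$, whose mean in $\mathbb R^d$ is at least of order $n^{1-2/d}$. This is too large as soon as $d\geq4$. We show that (C), (B) and (D) hold nevertheless.

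### 1.2. Limit theorems for empirical transports

Earlier results fall into four groups.

(a) *Null and contiguous alternatives.* Center-outward rank statistics have Hájek representations under the null hypothesis, hence under contiguous alternatives (Deb, Bhattacharya and Sen 2021; Hallin, Hlubinka and Hudecová 2023). These use exchangeability and consistency, and do not describe (1.1).

(b) *The optimal cost.* Del Barrio and Loubes (2019) proved a central limit theorem for the cost, centered at its mean, in any dimension. Their Efron–Stein argument relies on the cost being the quantity that the coupling minimizes.

(c) *Discretized or regularized transports.* Limit theorems for maps or couplings are known for a fixed finite target (Sadhu, Goldfeld and Kato 2024), under entropic regularization (González-Sanz, Loubes and Niles-Weed 2022), and after smoothing the data (Manole et al. 2023).

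(d) *Unregularized transports.* The closest results concern the transport between a continuous reference and the empirical measure. González-Sanz, Mordant and Sheng (2026) prove a functional central limit theorem for the potential. They use the Donsker property of second-order Sobolev balls, which requires $d\leq3$. Kono (2026) obtains central limit theorems for functionals of the transport, and shows that the function-space convergence needed for the delta method fails.

To our knowledge, none of (C), (B), (D) was known for general $\eta$ in arbitrary dimension.

Our method builds on recent work on exact properties of random assignments. The leave-one-out extension of $F_n$ used below is due to Ndiaye (2025). Xu (2026) showed that its cells have Dirichlet probabilities, and related the expected matching cost to a semi-discrete problem. Our Proposition 3.1 is an exponentially tilted version of Xu's result, and the tilt is what gives access to fluctuations. Other borrowed ideas are credited where they are used.

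### 1.3. Outline of the paper

Section 2 states the main results. Section 3 presents the exact formulas and deterministic estimates behind them. Section 4 lists what remains open. Proofs are in Appendices A and B.

### 1.4. Notation

Throughout, $d\geq2$ and $n\geq2$. We write $\mathbb S_d$ for the open unit ball, $B_\rho$ for the centered ball of radius $\rho$, and $\mathcal H$ for $(d-1)$-dimensional Hausdorff measure. The spherical uniform distribution $\mathrm U_d$ is that of a uniform direction multiplied by an independent uniform radius in $[0,1]$. Push-forward is denoted by $\#$.

The symbols $\mathrm E$, $\operatorname{Var}$, $\operatorname{Cov}$ refer to the sample, whereas $\operatorname{Var}_{\rm P}$ and $\operatorname{Cov}_{\rm P}$ integrate functions of $z$ against $\rm P$ with the sample held fixed. Unless otherwise stated, constants $C$ depend only on $\rm P$.

## 2. Fluctuations of center-outward ranks in $\mathbb R^d$

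### 2.1. Center-outward distribution functions

Let $Z_1,\dots,Z_n$ be i.i.d. with distribution $\rm P$ and density $f$. The center-outward distribution function $F=\nabla\phi$ is the $\rm P$-a.s. unique gradient of a convex function with $F\#{\rm P}=\mathrm U_d$ (McCann 1995). Except in Proposition 2.2, we make the following assumption.

**Assumption (T).** The density $f$ is positive and $C^1$ on $\mathbb R^d$, and there exist $\alpha,c,R>0$ such that
$$-\langle z,\nabla f(z)\rangle\geq\max\big\{(d+\alpha)f(z),\ c\,|z|\,|\nabla f(z)|\big\}\qquad\text{for }|z|\geq R.$$

This holds for nondegenerate Gaussian distributions, for Student distributions with any positive number of degrees of freedom, and for finite mixtures of these. It does not require a finite mean. Integration along rays gives
$$f(z)\leq C(1+|z|)^{-d-\alpha}.\tag{2.1}$$

We use one regularity result (Figalli 2018; see Proposition 2.3 of Hallin et al. 2021). *If $f$ is positive and locally Hölder on $\mathbb R^d$, then $F$ is continuous, the median set $K:=F^{-1}(0)$ is compact, convex and Lebesgue-null, and $F$ is a $C^1$ diffeomorphism from $\mathbb R^d\setminus K$ onto $\mathbb S_d\setminus\{0\}$.* In particular, $H:=D^2\phi$ is continuous and positive definite off $K$. No bound on $H$ near $K$ or at infinity is assumed.

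A *grid* is a nonrandom $n$-tuple $u_1,\dots,u_n$ of distinct points of $\overline{\mathbb S}_d$. A sequence of grids is *regular* if $n^{-1}\sum_j\delta_{u_j}$ converges weakly to $\mathrm U_d$. The empirical center-outward distribution function is $F_n(Z_i):=u_{\sigma(i)}$, where $\sigma$ is the a.s. unique permutation maximizing $\sum_i\langle Z_i,u_{\sigma(i)}\rangle$.

To obtain a function on $\mathbb R^d$, let $\widehat F_n(z)$ be the gridpoint assigned to $z$ in the sample $(Z_1,\dots,Z_{n-1},z)$. It is a.e. the gradient of a convex function (Section 3.1). Put
$$\widehat S_n(\eta):=n\int\eta\big(z,\widehat F_n(z)\big)\,d{\rm P}(z).$$
By exchangeability, $\mathrm E\widehat S_n(\eta)=\mathrm ES_n(\eta)$.

Let $\mathcal B$ be the space of functions $\eta$ on $\mathbb R^d\times\overline{\mathbb S}_d$ such that $\eta$ and $\nabla_u\eta$ are bounded and continuous, with norm $\|\eta\|:=\sup|\eta|+\sup|\nabla_u\eta|$.

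### 2.2. The influence function

Define
$$\Gamma(v,\chi):=\langle\nabla v,H^{-1}\nabla\chi\rangle,\qquad\mathcal E(v,\chi):=\int\Gamma(v,\chi)\,d{\rm P},$$
and write $\Gamma(v)$, $\mathcal E(v)$ when $\chi=v$. Let $\mathcal W$ be the set of $v\in W^{1,1}_{\rm loc}(\mathbb R^d)\cap L^2({\rm P})$ with $\mathcal E(v)<\infty$.

**Proposition 2.1.** *For $\eta\in\mathcal B$, there is a unique $v_\eta\in\mathcal W$ with $\rm P$-mean zero such that*
$$\mathcal E(v_\eta,\chi)=\int\big\langle\nabla_u\eta(z,F(z)),\nabla\chi(z)\big\rangle\,d{\rm P}(z)\qquad\text{for all }\chi\in\mathcal W.\tag{2.2}$$
*It has moments of all orders under $\rm P$.*

Equation (2.2) is a linearized Monge–Ampère equation. The *influence function* of $\eta$ is
$$\iota_\eta(z):=\eta(z,F(z))-\int\eta(\cdot,F)\,d{\rm P}-v_\eta(z).$$
In dimension one, the same equation would give $\iota_\eta'(z)=(\partial_z\eta)(z,F(z))$, the familiar formula for L-statistics.

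### 2.3. Concentration, Bahadur, and Donsker

**Theorem 2.1 (concentration).** *Under (T), for every $n$, every grid, every $\eta\in\mathcal B$ and every $t\in\mathbb R$,*
$$\mathrm E\exp\big\{t\big(S_n(\eta)-\mathrm ES_n(\eta)\big)\big\}\leq\exp\big\{Cnt^2\|\eta\|^2\big\}.$$
*The same inequality holds for $\widehat S_n(\eta)$.*

Define the processes
$$\mathbb G_n:=n^{-1/2}(S_n-\mathrm ES_n),\qquad\widehat{\mathbb G}_n:=n^{-1/2}(\widehat S_n-\mathrm E\widehat S_n).$$

**Theorem 2.2 (Bahadur representation).** *Under (T), for every regular sequence of grids and every $\eta\in\mathcal B$,*
$$\mathbb G_n(\eta)-\frac1{\sqrt n}\sum_{i=1}^n\iota_\eta(Z_i)\to0\qquad\text{and}\qquad\widehat{\mathbb G}_n(\eta)+\frac1{\sqrt n}\sum_{i=1}^nv_\eta(Z_i)\to0$$
*in quadratic mean.*

**Theorem 2.3 (Donsker).** *Under the same assumptions, let $\mathcal F\subset\mathcal B$ have covering numbers satisfying $\int_0^\infty\sqrt{\log N(\varepsilon,\mathcal F,\|\cdot\|)}\,d\varepsilon<\infty$. Then $\mathbb G_n$ and $\widehat{\mathbb G}_n$ converge weakly in $\ell^\infty(\mathcal F)$ to centered Gaussian processes with covariances $\operatorname{Cov}_{\rm P}(\iota_\eta,\iota_{\eta'})$ and $\operatorname{Cov}_{\rm P}(v_\eta,v_{\eta'})$, respectively.*

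For instance, take $\eta(z,u)=\langle X(z),u\rangle/f(z)$, where $X$ ranges over the vector fields supported in a fixed ball with $C^s$-norm at most one, $s>d/2$. The entropy is $O(\varepsilon^{-d/s})$. Hence $\sqrt n(\widehat F_n-\mathrm E\widehat F_n)$, integrated against these fields, converges to a Gaussian process. The threshold $d/2$ is the same as for the ordinary empirical measure.

**Remark 2.1 (centering).** For $d\geq4$, the expectation cannot be replaced by the population value. Take $\eta(z,u)=|u-F(z)|^2$, for which the population value and $\iota_\eta$ vanish. The density of $\mathrm U_d$ is bounded on $\{|u|\geq1/2\}$, a set of mass $1/2$. So, for a small $c_d>0$, any $n$ balls of radius $c_dn^{-1/d}$ miss a set of mass at least $1/4$. It follows that $n^{-1/2}\mathrm ES_n(\eta)\geq\frac14c_d^2\,n^{1/2-2/d}$ for every grid.

**Remark 2.2 (ties).** The grids of Hallin et al. may contain several copies of the origin. The statements on $S_n$ remain valid for them. Indeed, if repeated points are separated by a vanishing perturbation, the values $F_n(Z_i)$ converge a.s., so that $S_n(\eta)$ converges boundedly. Theorem 2.1 passes to the limit. For Theorem 2.2, choose the perturbation to change $S_n(\eta)$ by at most one in quadratic mean. Theorem 2.3 uses only these two results.

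### 2.4. Two-sample rank statistics and quantile regions

**Corollary 2.1 (Chernoff–Savage).** *Let $Z_1,\dots,Z_n$ be independent, the first $m$ with continuous density $f_1$ and the others with continuous density $f_2$. Assume that $m=\lambda n+O(\sqrt n)$ with $0<\lambda<1$, that $f:=\lambda f_1+(1-\lambda)f_2$ satisfies (T), and that the grids are regular. For $J\in C^1(\overline{\mathbb S}_d)$, let $T_n:=\sum_{i\leq m}J(F_n(Z_i))$, with $F_n$ computed from the pooled sample. Then $n^{-1/2}(T_n-\mathrm ET_n)$ is asymptotically normal with mean zero and variance*
$$\lambda\operatorname{Var}_{f_1}(J\circ F-v)+(1-\lambda)\operatorname{Var}_{f_2}(v),$$
*where $F$ and $v=v_\eta$ are associated with $f$ and $\eta(z,u)=\lambda f_1(z)J(u)/f(z)$.*

For the probability contents of quantile regions, no regularity is needed, the centering is explicit, and the size of the Bahadur remainder is known exactly. For $0<q<1$, let $\mathbb C:=\{|F|\leq q\}$ and $\widehat{\mathbb C}_n:=\{|\widehat F_n|\leq q\}$. Let $q_n$ be the proportion of gridpoints of norm at most $q$, and ${\rm P}_n$ the empirical measure.

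**Proposition 2.2.** *For every absolutely continuous $\rm P$ and every grid,*
$$\mathrm E\Big[\big({\rm P}(\widehat{\mathbb C}_n)-q_n+{\rm P}_n(\mathbb C)-q\big)^2\Big]=\frac1n\,\mathrm E\operatorname{Var}_{\rm P}\big(1_{\widehat{\mathbb C}_n}-1_{\mathbb C}\big).$$
*For regular grids, this is $o(1/n)$.*

## 3. Exact formulas for optimal assignments

### 3.1. The Laplace transform

Fix a grid. For $a\in\mathbb R^n$, considered up to an additive constant, let
$$\phi_a(z):=\max_j\big(\langle z,u_j\rangle+a_j\big).$$
The *cell* $C_j(a)$ is the set where $j$ attains the maximum. The *wall* $W_{jl}(a)$ is the set where exactly $j$ and $l$ attain it. Let $\mathcal A$ be the set of $a$ for which every cell has nonempty interior.

Let $\hat a_j$ be the maximum of $\sum_{i<n}\langle Z_i,u_{\sigma(i)}\rangle$ over all assignments omitting $u_j$. Then $\phi_{\hat a}(z)$ is the optimal value for the sample $(Z_1,\dots,Z_{n-1},z)$, and $\widehat F_n=\nabla\phi_{\hat a}$ a.e.

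Call $\eta$ *admissible* if each $\eta(\cdot,u_j)$ is bounded and continuous, and put
$$m^\eta_j(a):=\int_{C_j(a)}e^{\eta(z,u_j)}\,d{\rm P}(z),\qquad M^\eta:=\sum_jm_j^\eta.$$
Let $D$ be uniformly distributed over the open probability simplex $\Delta\subset\mathbb R^n$.

**Proposition 3.1.** *For admissible $\eta$, the map $m^\eta/M^\eta$ is a $C^1$ diffeomorphism from $\mathcal A$ onto $\Delta$. Denote its inverse by $a^\eta$. For every bounded measurable $\Phi$,*
$$\mathrm E\big[\Phi(\hat a)\,e^{S_n(\eta)}\big]=\mathrm E\big[\Phi(a^\eta(D))\,M^\eta(a^\eta(D))^n\big].\tag{3.1}$$

The case $\eta=0$ says that $({\rm P}(C_j(\hat a)))_j$ is distributed as $D$, which is Xu's result. Formula (3.1) is also related to the interpretation of correct-sorting probabilities as volumes under ROC surfaces (Scurfield 1996).

### 3.2. A variance inequality

For $a\in\mathcal A$, the nonempty walls form the edges of a connected graph on $\{1,\dots,n\}$. For an edge $e=\{j,l\}$ with $j<l$, put
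$$\ell_e:=|u_j-u_l|,\quad s_e:=\int_{W_e}f\,d\mathcal H,\quad\delta_eb:=b_j-b_l,\quad\delta_e\eta:=\eta(\cdot,u_j)-\eta(\cdot,u_l).$$
The discrete counterpart of (2.2) is
$$\sum_e\frac{s_e}{\ell_e}\,\delta_e\theta\,\delta_eb=\sum_e\frac{\delta_eb}{\ell_e}\int_{W_e}\delta_e\eta\;f\,d\mathcal H\qquad\text{for all }b\in\mathbb R^n.\tag{3.2}$$
By connectedness, it determines $\theta\in\mathbb R^n$ up to a constant. Let $v^a$ be the function equal to $\theta_j$ on $C_j(a)$, normalized to have $\rm P$-mean zero. Write $\hat v:=v^{\hat a}$ and $\hat\eta:=\eta(\cdot,\widehat F_n)$.

**Proposition 3.2.** *For admissible $\eta$,*
$$\operatorname{Var}S_n(\eta)=\operatorname{Var}\widehat S_n(\eta)+n\,\mathrm E\big[\operatorname{Var}_{\rm P}\hat\eta-2\operatorname{Cov}_{\rm P}(\hat\eta,\hat v)\big].\tag{3.3}$$
*Moreover, for every $h\in L^2({\rm P})$,*
$$\operatorname{Var}\Big(S_n(\eta)-\sum_{i=1}^nh(Z_i)\Big)\leq n\,\mathrm E\operatorname{Var}_{\rm P}(\hat\eta-\hat v-h),\tag{3.4}$$
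$$\operatorname{Var}\Big(\widehat S_n(\eta)+\sum_{i=1}^nh(Z_i)\Big)\leq n\,\mathrm E\operatorname{Var}_{\rm P}(\hat v-h).\tag{3.5}$$
*Equality holds in (3.5) if $\eta$ depends only on $u$.*

This explains why the dimension is no obstacle. The right-hand sides already carry the correct factor $n$. It is therefore enough that $\hat\eta$ and $\hat v$ converge, however slowly.

### 3.3. The discrete equation

The last two ingredients are deterministic. Both concern $\eta\in\mathcal B$.

**Proposition 3.3.** *For every grid, every $a\in\mathcal A$ and every $t\geq0$,*
$${\rm P}\big(|v^a|>t\|\eta\|\big)\leq Ce^{-t/C}.$$

**Proposition 3.4.** *For any sequence of grids and weights $a^{(n)}\in\mathcal A$ such that $\nabla\phi_{a^{(n)}}\#{\rm P}\to\mathrm U_d$ weakly, we have $v^{a^{(n)}}\to v_\eta$ in $L^2({\rm P})$.*

The Laplacian in (3.2) was studied through a Cheeger inequality by Kitagawa, Mérigot and Thibert (2019). Delalande and Mérigot (2023) obtained a spectral gap independent of $n$, on compact convex supports, from the Brascamp–Lieb inequality. We borrow that idea in Lemma A.5. A planar relative of Proposition 3.4, for uniformly convex potentials, is due to Basok et al. (2025).

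## 4. Conclusions and perspectives

For smooth linear statistics of center-outward ranks, the dimension affects the bias, while the fluctuations remain Gaussian and of order $\sqrt n$. Several questions are left open.

(i) What is the leading term of the bias, and can it be estimated? This is needed for inference on population values when $d\geq4$.

(ii) We do not prove a law of the iterated logarithm. Our approach would need a rate in Proposition 3.4.

(iii) Supports with a boundary, and discontinuous scores beyond Proposition 2.2, are not covered.

## Appendix A. Proofs for Section 3

### A.1. Proof of Proposition 3.1

The first lemma is a form of the tropical Cramer rule (Richter-Gebert, Sturmfels and Theobald 2005; see also Caracciolo, Sicuro and Sportiello 2026).

**Lemma A.1.** *(i) Almost surely, $\hat a\in\mathcal A$ and $Z_i\in W_{e_i}(\hat a)$ for all $i<n$, where $e_1,\dots,e_{n-1}$ form a spanning tree.*

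*(ii) Conversely, suppose that $Z_i\in W_{e_i}(a)$, $i<n$, for some $a$ and some spanning tree. Then $\hat a=a$ up to a constant. If also $Z_n\in C_r(a)$, it is optimal to assign $Z_n$ to $r$ and each other $Z_i$ to the endpoint of $e_i$ farther from $r$ in the tree.*

*Proof.* (i) In an optimal assignment of $(Z_1,\dots,Z_{n-1},Z_i)$, the two copies of $Z_i$ can be exchanged. Hence at least two indices attain $\phi_{\hat a}(Z_i)$. Choose such a pair $e_i$ for each $i$.

A cycle among these pairs, including a repeated pair, would give a relation $\sum_k\langle Z_{i_k},u_{j_k}-u_{j_{k+1}}\rangle=0$ with distinct $i_k$. This has probability zero. So every choice of pairs yields a spanning tree.

If three indices attained $\phi_{\hat a}(Z_i)$, two of them would lie in the same component of the tree minus $e_i$, and choosing that pair would create a cycle. Hence $Z_i$ lies on a wall. Every cell has a nonempty wall, and therefore a nonempty interior.

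(ii) Any assignment of $Z_1,\dots,Z_{n-1}$ omitting $r$ has value at most $\sum_{i<n}\phi_a(Z_i)-\sum_{j\neq r}a_j$. The assignment described attains this bound. Thus $\hat a_r-a_r$ does not depend on $r$, and the last claim follows. ∎

We next differentiate integrals over cells. Normalize $a_n=0$. The set $\mathcal A\subset\mathbb R^{n-1}$ is open and convex. It is nonempty, as the weights $-|u_j|^2/2$ show.

For $a\in\mathcal A$, no three of the affine functions defining $\phi_a$ agree on a hyperplane. Otherwise one would be a convex combination of the other two, and its cell would have empty interior. Triple ties thus occur on a set of codimension at least two, so the graph of walls is connected. By slicing, for admissible $k$ and $l\neq j$,
$$\frac{\partial}{\partial a_l}\int_{C_j(a)}k(z,u_j)\,d{\rm P}=-\frac1{\ell_{jl}}\int_{W_{jl}(a)}k(z,u_j)f(z)\,d\mathcal H.\tag{A.1}$$
The right-hand side is continuous on $\mathcal A$ by (2.1) and dominated convergence. The derivative in $a_j$ is minus the sum of these derivatives.

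Write $m=m^\eta$, $M=M^\eta$, and $w_{jl}:=\ell_{jl}^{-1}\int_{W_{jl}}e^{\eta(z,u_j)}f\,d\mathcal H$. The $n\times n$ matrix $(\partial m_j/\partial a_l)$ has off-diagonal entries $-w_{jl}$ and zero row sums. By the directed matrix-tree theorem, each cofactor in its $r$th row equals
$$\tau_r:=\sum_T\prod_{j\neq r}w_{j,\pi(j)}>0.$$
Here $T$ ranges over spanning trees, and $\pi(j)$ is the neighbor of $j$ in $T$ toward $r$. For $p:=m/M$, it follows that
$$\sum_rm_r\tau_r=\det[\partial_1m,\dots,\partial_{n-1}m,m]=M^n\det\big(\partial p_j/\partial a_l\big)_{j,l<n}.\tag{A.2}$$
So $p$ is a local diffeomorphism.

The map $p$ is also proper. If $p(a)$ stays in a compact subset of $\Delta$, the probabilities of the cells are bounded below. All cells then meet a fixed ball $B_\rho$, which gives $|a_j-a_l|\leq2\rho$. Since cell probabilities are continuous on $\mathbb R^{n-1}$, all limit points of $a$ lie in $\mathcal A$. Thus $p$ is a covering of the simply connected set $\Delta$ by the connected set $\mathcal A$, hence a diffeomorphism.

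Finally, we change variables from observations to weights. (Mordant (2026) uses a related change of variables, with a directed-tree factor, for matrices of i.i.d. costs.) Fix a spanning tree with labeled edges $e_i=\{j_i,l_i\}$, $i<n$. Slice the $i$th copy of $\mathbb R^d$ by $t_i=\langle z_i,u_{j_i}-u_{l_i}\rangle$, so that $dz_i=\ell_{e_i}^{-1}d\mathcal H\,dt_i$. The equations $t_i=a_{l_i}-a_{j_i}$ define a linear bijection between $t$ and $a$, with determinant $\pm1$.

By Lemma A.1, the contribution of this labeled tree to the left-hand side of (3.1) is
$$\int_{\mathcal A}\Phi(a)\sum_rm_r(a)\prod_{j\neq r}w_{j,\pi(j)}(a)\,da.$$
Summing over trees and their $(n-1)!$ labelings gives $(n-1)!\int_{\mathcal A}\Phi\sum_rm_r\tau_r\,da$. Since $(D_1,\dots,D_{n-1})$ has density $(n-1)!$, (A.2) turns this into the right-hand side of (3.1). ∎

### A.2. Proof of Proposition 3.2

For $p\in\Delta$, let $G(p):=\int\eta(z,\nabla\phi_{a^0(p)}(z))\,d{\rm P}(z)$. By Proposition 3.1, $\widehat S_n(\eta)$ is distributed as $nG(D)$.

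*Step 1: the gradient of $G$.* Let $a$ move with velocity $b$. By (A.1), the derivative of $G$ is the right-hand side of (3.2), and $\sum_j\theta_j\dot p_j$ is its left-hand side. Therefore
$$dG=\sum_j\theta_j\,dp_j.\tag{A.3}$$
Taking $b_j=1\{\theta_j>t\}$ in (3.2) shows that consecutive values of $\theta$, in increasing order, differ by at most $2\sup|\eta|$. Hence, for fixed $n$, $G$ is Lipschitz.

*Step 2: a Poincaré inequality.* Represent $D$ as $(|x_1|^2,\dots,|x_n|^2)$, with $x$ uniform on the unit sphere of $\mathbb C^n$. Then $\tilde G(x):=G(|x_1|^2,\dots,|x_n|^2)$ is even and Lipschitz. By (A.3), its spherical gradient satisfies, a.e.,
$$|\nabla\tilde G|^2=4\operatorname{Var}_{\rm P}\big(v^{a^0(D)}\big).\tag{A.4}$$
On even functions, the first nonzero eigenvalue of the Laplacian of this $(2n-1)$-dimensional sphere is $4n$. Consequently,
$$\operatorname{Var}\widehat S_n(\eta)\leq n\,\mathrm E\operatorname{Var}_{\rm P}\hat v.\tag{A.5}$$
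If $\eta$ depends only on $u$, then $\tilde G$ is a quadratic form and equality holds.

*Step 3: expansion of (3.1).* Fix $p\in\Delta$. Let $q^t$ be the vector of $\rm P$-probabilities of the cells of $a^{t\eta}(p)$, and let $\Lambda_t(p):=\log M^{t\eta}(a^{t\eta}(p))$. By the definition of $a^{t\eta}$,
$$|\log(q^t_j/p_j)|\leq2|t|\sup|\eta|.\tag{A.6}$$
In particular, $a^{t\eta}(p)=a^0(q^t)\to a:=a^0(p)$ as $t\to0$. Write $\eta^a:=\eta(\cdot,\nabla\phi_a)$. Expanding the exponentials in $p_j=m_j^{t\eta}/M^{t\eta}$ gives
$$\frac{q^t_j-p_j}{t}\to-\int_{C_j(a)}\big(\eta^a-G(p)\big)\,d{\rm P}.\tag{A.7}$$
Expanding them in $M^{t\eta}$, and then using (A.3) and (A.7), gives
$$\begin{aligned}\Lambda_t(p)&=tG(q^t)+\tfrac{t^2}2\operatorname{Var}_{\rm P}\eta^a+o(t^2)\\&=tG(p)+\tfrac{t^2}2\big[\operatorname{Var}_{\rm P}\eta^a-2\operatorname{Cov}_{\rm P}(\eta^a,v^a)\big]+o(t^2).\end{aligned}$$
For fixed $n$ and $|t|\leq1$, the ratio $(\Lambda_t-tG)/t^2$ is bounded uniformly in $p$, by (A.6) and Step 1. We can therefore compare the coefficients of $t^2$ in $\mathrm Ee^{tS_n(\eta)}=\mathrm Ee^{n\Lambda_t(D)}$. This yields (3.3).

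*Step 4: the inequalities.* For fixed $n$, both sides of (3.4) and (3.5) are continuous in $h\in L^2({\rm P})$. We may thus assume that $h$ is bounded and continuous.

Replacing $\eta(z,u)$ by $\eta(z,u)-h(z)$ leaves (3.2) unchanged. Applying (3.3) and (A.5) to this function gives (3.4).

Next, apply (3.1) with the tilt $th(z)$ and $\Phi(a)=\int\eta^a\,d{\rm P}$. Here $M^{th}=\int e^{th}d{\rm P}$ does not depend on $a$. Differentiating at $t=0$, with (A.3) and the version of (A.7) for $h$, we obtain
$$\operatorname{Cov}\Big(\widehat S_n(\eta),\sum_ih(Z_i)\Big)=-n\,\mathrm E\operatorname{Cov}_{\rm P}(\hat v,h).$$
Together with (A.5), this proves (3.5) and its equality case. ∎

### A.3. Proof of Proposition 3.3

For a finite union $A$ of polyhedra, put $\operatorname{Per}(A):=\int_{\partial A}f\,d\mathcal H$.

**Lemma A.2.** *The function $g:=|\nabla f|+f/(1+|z|)$ is integrable, and $\int_Ag\,dz\leq C\operatorname{Per}(A)$ whenever ${\rm P}(A)\leq1/2$.*

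*Proof.* Enlarge $R$ so that ${\rm P}(B_R)\geq3/4$. For $|z|\geq R$, (T) gives
$$-\operatorname{div}(fz/|z|)=-\partial_rf-(d-1)f/|z|\geq-\partial_rf/d\geq g/C.$$
Let $X$ be a smooth vector field with $|X|\leq1$, equal to $z/|z|$ outside $B_R$. Then $g\leq C'1_{B_R}-C\operatorname{div}(fX)$ everywhere. Integrate over $A\cap B_\rho$. The flux of $fX$ through $\partial B_\rho$ is nonnegative, so letting $\rho\to\infty$ gives
$$\int_Ag\,dz\leq C'\operatorname{vol}(A\cap B_R)+C\operatorname{Per}(A).$$
The choice $A=\mathbb R^d$ shows integrability.

If ${\rm P}(A)\leq1/2$, then ${\rm P}(B_R\setminus A)\geq1/4$. Since $f$ is bounded above and below on $B_R$, the relative isoperimetric inequality in $B_R$ gives $\operatorname{vol}(A\cap B_R)\leq C\operatorname{Per}(A)$. ∎

**Lemma A.3.** *Let $a\in\mathcal A$, $I\subset\{1,\dots,n\}$ and $A=\bigcup_{j\in I}C_j(a)$. Then*
$$\sum_{e:\,e\cap I\neq\emptyset}s_e\ell_e\leq\int_A|\nabla f|\,dz+\operatorname{Per}(A).$$

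*Proof.* Let $\mathbf n_{jl}:=(u_j-u_l)/\ell_{jl}$ be the unit normal to $W_{jl}$ pointing into $C_j$. By the divergence theorem and (2.1), $\sum_ls_{jl}\mathbf n_{jl}=-\int_{C_j}\nabla f$. Take the inner product with $u_j$ and sum over $j\in I$. An edge within $I$ contributes $s_e\ell_e$. An edge from $j\in I$ to $l\notin I$ contributes $s_e(\ell_e+\langle u_l,\mathbf n_{jl}\rangle)\geq s_e\ell_e-s_e$. ∎

To prove the proposition, assume that $\|\eta\|\leq1$, so that $|\delta_e\eta|\leq\ell_e$. Shift $\theta$ so that the corresponding step function has $\rm P$-median zero. Let $I_t:=\{j:\theta_j>t\}$, and let $A_t$ be the union of the cells indexed by $I_t$.

Take $b=(\theta-t)_+$ in (3.2). Since $(\delta_eb)^2\leq\delta_e\theta\,\delta_eb$,
$$\sum_e\frac{s_e}{\ell_e}(\delta_eb)^2\leq\sum_es_e|\delta_eb|=\int_t^\infty\operatorname{Per}(A_r)\,dr=:\Pi(t).$$
Only edges meeting $I_t$ contribute. The Cauchy–Schwarz inequality thus gives $\Pi(t)^2\leq\Pi(t)\sum_{e\cap I_t\neq\emptyset}s_e\ell_e$. By Lemma A.3,
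$$\Pi(t)\leq\int_{A_t}|\nabla f|\,dz+\operatorname{Per}(A_t).\tag{A.8}$$
For $t<\min_j\theta_j$, the same inequalities read
$$\sum_e\frac{s_e}{\ell_e}(\delta_e\theta)^2\leq\sum_es_e|\delta_e\theta|\leq\sum_es_e\ell_e\leq\int|\nabla f|\,dz.\tag{A.9}$$

For $t\geq0$ we have ${\rm P}(A_t)\leq1/2$. Lemma A.2 and (A.8) then give $\Pi(t)\leq C\operatorname{Per}(A_t)=-C\Pi'(t)$ for a.e. $t\geq0$. As $\Pi(0)\leq C$ by (A.9), we get $\Pi(t)\leq Ce^{-t/C}$.

Using Lemma A.2 again, $\int_{A_{t+1}}(1+|z|)^{-1}d{\rm P}\leq C\Pi(t)$. By (2.1), for every $\rho\geq1$,
$${\rm P}(A_{t+1})\leq C\rho\,e^{-t/C}+C\rho^{-\alpha}.$$
The choice $\rho=e^{t/(2C)}$ gives an exponential bound. The same argument applies to $-\theta$. These bounds also control the difference between the mean and the median, which completes the proof. ∎

### A.4. Proof of Propositions 2.1 and 3.4

**Lemma A.4.** *Let $\phi_n$ be convex and 1-Lipschitz, with $\nabla\phi_n\#{\rm P}\to\mathrm U_d$ weakly.*

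*(i) $\nabla\phi_n\to F$ in $\rm P$-probability. This holds for every absolutely continuous $\rm P$.*

*(ii) Under (T), $\sup\{|u-F(z)|:z\in B_\rho,\ u\in\partial\phi_n(z)\}\to0$ for every $\rho$.*

*(iii) Under (T), for every compact $L\subset\mathbb S_d$ there is $\rho$ such that, for all large $n$ and all $|z|\geq\rho$, we have $\partial\phi_n(z)\cap L=\emptyset$ and $F(z)\notin L$.*

*Proof.* Every subsequence of $\phi_n-\phi_n(0)$ has a locally uniformly convergent subsequence, along which the gradients converge a.e. The gradient of the limit pushes $\rm P$ to $\mathrm U_d$, so it equals $F$ $\rm P$-a.s. This proves (i).

Under (T), the limit is $\phi-\phi(0)$, which is $C^1$. Limits of subgradients are subgradients of the limit, so (ii) follows by compactness.

For (iii), choose $\delta>0$ with $L+\overline B_\delta\subset\mathbb S_d$. The Legendre transform of $\phi$ is finite on $\mathbb S_d$, so its subdifferential is locally bounded there. Hence $L+\overline B_\delta\subset F(B_{\rho_0})$ for some $\rho_0$.

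Suppose that $u\in L\cap\partial\phi_n(z)$ with $z\neq0$. Choose $z'\in B_{\rho_0}$ with $F(z')=u+\delta z/|z|$, and $u'\in\partial\phi_n(z')$. For large $n$, (ii) gives $|u'-F(z')|\leq\delta/2$. By monotonicity,
$$0\leq\langle u'-u,z'-z\rangle\leq2\rho_0-\delta|z|/2.$$
This bounds $|z|$. The same argument applies to $\phi$. ∎

Let $\mathcal D$ be the set of compactly supported $C^1$ functions that are constant near $K$. Each $\chi\in\mathcal D$ can be written as $g\circ F$, where $g$ is $C^1$ and $\nabla g$ has compact support in $\mathbb S_d\setminus\{0\}$. Then $\nabla\chi=H\nabla g(F)$.

The next lemma is what allows us to dispense with estimates on $H$ at the median and at infinity.

**Lemma A.5.** *$\mathcal D$ is dense in $\mathcal W$ for the seminorm $\mathcal E^{1/2}$.*

*Proof.* Let $\mathcal D^1$ be the set of compactly supported $W^{1,2}$ functions that are constant near $K$. On compact sets disjoint from $K$, both $H$ and $H^{-1}$ are bounded. By mollification, it thus suffices to approximate by elements of $\mathcal D^1$.

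*Step 1: an identity.* For $\chi=g\circ F\in\mathcal D$, integration by parts along radii gives
$$\int\Gamma(\phi,\chi)\,d{\rm P}=\int\langle u,\nabla g(u)\rangle\,d\mathrm U_d=-\int g\,d\mathrm U_d=-\int\chi\,d{\rm P}.\tag{A.10}$$
This extends to $\chi\in\mathcal D^1$.

Normalize $\min\phi=0$. The sets $K_h:=\{\phi<h\}$ are bounded and convex, and decrease to $K$ as $h\downarrow0$. Put $\chi_h:=\min\{1,(2-\phi/h)_+\}\in\mathcal D^1$. By (A.10),
$$h\,\mathcal E(\chi_h)=\frac1h\int_{\{h<\phi<2h\}}\Gamma(\phi)\,d{\rm P}=\int\chi_h\,d{\rm P}\leq{\rm P}(K_{2h}).\tag{A.11}$$

*Step 2: infinity.* Let $v\in\mathcal W$. By truncation we may assume that $v$ is bounded. By (A.11), $\mathcal E(\chi_h)\to0$ as $h\to\infty$, and hence $\mathcal E(v-v\chi_h)\to0$. So we may also assume that $v$ has compact support.

*Step 3: a Poincaré inequality near the median.* For $h\leq1$, put $\gamma_h:=\int_{K_{2h}}\Gamma(v)\,d{\rm P}$. We claim that there is a constant $c_h$ such that $w:=v-c_h$ satisfies
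$$\int_{K_{2h}}w^2\,d{\rm P}\leq Ch\gamma_h.\tag{A.12}$$

The Brascamp–Lieb (1976) inequality states that
$$\operatorname{Var}_\mu(k)\leq\int\langle\nabla k,(D^2V)^{-1}\nabla k\rangle\,d\mu$$
for smooth $k$, when the probability measure $\mu$ is proportional to $e^{-V}$ on a convex set and $V$ is smooth with $D^2V>0$. Apply it on $K_{2h}$ with $V=(\phi*\varrho)/h$ and $k=v*\varrho$, where $\varrho$ is a mollifier.

We have $D^2(\phi*\varrho)\geq H*\varrho>0$. The function $(x,A)\mapsto\langle x,A^{-1}x\rangle$ is jointly convex, so the integrand is at most $h\,\Gamma(v)*\varrho$. Let $\varrho$ tend to a point mass. On $K_{2h}$, both $e^{-\phi/h}$ and $f$ are bounded above and below, uniformly in $h\leq1$. This proves (A.12).

*Step 4: the median.* For $\varepsilon<h/2$, apply (A.10) to $w^2(2h-\phi)_+(1-\chi_\varepsilon)\in\mathcal D^1$. Let
$$Y:=\int_{K_{2h}}(1-\chi_\varepsilon)\,w^2\,\Gamma(\phi)\,d{\rm P}<\infty.$$
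The product rule, the Cauchy–Schwarz inequality and (A.11) give
$$Y\leq2h\int_{K_{2h}}w^2\,d{\rm P}+4h\sqrt{Y\gamma_h}+2h\,(\sup w^2)\,{\rm P}(K_{2\varepsilon}).$$
Absorb the middle term, use (A.12), and let $\varepsilon\to0$. Since ${\rm P}(K)=0$, we obtain
$$\int_{\{h<\phi<2h\}}w^2\,\Gamma(\phi)\,d{\rm P}\leq Ch^2\gamma_h.$$
Consequently $\mathcal E(w\chi_h)\leq C\gamma_h$, which tends to zero as $h\to0$. The function $v-w\chi_h$ is constant on $K_h$ and belongs to $\mathcal D^1$. ∎

We now prove the two propositions. Assume that $\|\eta\|\leq1$, and write $\phi_n:=\phi_{a^{(n)}}$, $v_n:=v^{a^{(n)}}$ and $\xi(z):=\nabla_u\eta(z,F(z))$. In the sense of distributions,
$$Dv_n=\sum_e\delta_e\theta\;\mathbf n_e\,\mathcal H|_{W_e},\qquad D^2\phi_n=\sum_e\ell_e\;\mathbf n_e\otimes\mathbf n_e\,\mathcal H|_{W_e}.$$

*Compactness.* By (A.9) and Proposition 3.3, the $v_n$ are bounded in $BV_{\rm loc}$ and have uniformly exponential tails. Every subsequence therefore has a further subsequence converging in $L^2({\rm P})$ to some $v$ with mean zero and exponential tails. Along it, $Dv_n\to Dv$ and $D^2\phi_n\to D^2\phi$ vaguely.

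*The limit belongs to $\mathcal W$.* Test the nonnegative measure $\operatorname{tr}D^2\phi$ against $(1-\operatorname{dist}(\cdot,K)/\delta)_+$. This bounds its mass on $K$ by
$$\delta^{-1}\operatorname{vol}\{0<\operatorname{dist}(\cdot,K)<\delta\}\;\sup_{\operatorname{dist}(z,K)<\delta}|F(z)|.$$
As $\delta\to0$, the volume is $O(\delta)$ because $K$ is compact and convex, and the supremum tends to zero. So $D^2\phi$ does not charge $K$, and $D^2\phi=H\,dz$. By (A.9), $\int\operatorname{tr}H\,d{\rm P}<\infty$.

For a continuous, compactly supported vector field $X$, the Cauchy–Schwarz inequality and (A.9) give
$$\Big|\int f\langle X,Dv_n\rangle\Big|^2\leq C\int f\langle X,D^2\phi_nX\rangle.$$
This inequality passes to the limit. By the Riesz representation theorem, $Dv=H\zeta\,dz$ for some $\zeta$ with $\int\langle\zeta,H\zeta\rangle\,d{\rm P}\leq C$. Hence $v\in\mathcal W$.

*The limit solves (2.2).* Let $\chi=g\circ F\in\mathcal D$, and take $b_j=g(u_j)$ in (3.2). For $z\in W_{jl}$, the subdifferential $\partial\phi_n(z)$ is the segment $[u_j,u_l]$.

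Apply Lemma A.4(iii) to the support of $\nabla g$. For large $n$, both $\delta_eb$ and $\nabla g(F(z))$ vanish whenever $z\in W_e\setminus B_\rho$. By Lemma A.4(ii), uniformly in $e$ and in $z\in W_e\cap B_\rho$,
$$\delta_eb/\ell_e=\langle\nabla g(F(z)),\mathbf n_e\rangle+o(1),\qquad\delta_e\eta(z)/\ell_e=\langle\xi(z),\mathbf n_e\rangle+o(1).$$
In view of (A.9), equation (3.2) becomes
$$\int f\langle\nabla g(F),Dv_n\rangle=\int f\langle\nabla g(F),D^2\phi_n\,\xi\rangle+o(1).$$
The integrands are continuous and compactly supported. In the limit, $\mathcal E(v,\chi)=\int\langle\xi,\nabla\chi\rangle\,d{\rm P}$.

The right-hand side is bounded in absolute value by $\mathcal E(\chi)^{1/2}(\int\operatorname{tr}H\,d{\rm P})^{1/2}$. Lemma A.5 thus extends the equation to all $\chi\in\mathcal W$.

*Conclusion.* The difference of two solutions of (2.2) has zero energy, so it is constant. The limit $v$ is therefore unique, and the whole sequence converges. Sequences as in Proposition 3.4 exist: take regular grids and $a^{(n)}=a^0(1/n,\dots,1/n)$. This also proves Proposition 2.1. ∎

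## Appendix B. Proofs for Section 2

**Proof of Theorem 2.1.** Assume that $\|\eta\|\leq1$. By (A.4) and Proposition 3.3, $\tilde G$ is $C$-Lipschitz on the sphere, with $C$ independent of $n$ and of the grid.

A centered $L$-Lipschitz function $k$ on the $N$-dimensional unit sphere satisfies $\mathrm Ee^{sk}\leq\exp\{s^2L^2/(2(N-1))\}$ (Ledoux 2001). Taking $N=2n-1$ and $s=nt$ proves the claim for $\widehat S_n$.

Now let $|t|\leq1$, and use the notation of Step 3 in Appendix A.2. Hoeffding's lemma gives $\Lambda_t(p)\leq tG(q^t)+t^2/2$. By (A.6), every $r$ on the segment $[p,q^t]$ satisfies $|q_j^t-p_j|\leq C|t|r_j$ for all $j$. Hence, by (A.3) and Proposition 3.3,
$$|G(q^t)-G(p)|\leq C|t|\sup_{a\in\mathcal A}\int|v^a|\,d{\rm P}\leq C|t|.$$
Formula (3.1) now gives
$$\mathrm Ee^{tS_n(\eta)}\leq e^{Cnt^2}\,\mathrm Ee^{t\widehat S_n(\eta)}.$$
The two statistics have the same mean, so the claim follows for $|t|\leq1$. For $|t|>1$, it follows from $|S_n(\eta)-\mathrm ES_n(\eta)|\leq2n$. ∎

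**Proof of Theorem 2.2.** For bounded continuous $g$, the variable $\int g(\widehat F_n)\,d{\rm P}$ has mean $n^{-1}\sum_jg(u_j)$. Its variance is at most $\sup g^2/n$, by (3.5) with $h=0$ and $\hat v=g(\widehat F_n)$ up to a constant. Hence $\widehat F_n\#{\rm P}\to\mathrm U_d$ weakly, in probability.

Lemma A.4 and Proposition 3.4 apply to arbitrary deterministic sequences. Passing to almost surely convergent subsequences, we find that $\hat\eta\to\eta(\cdot,F)$ and $\hat v\to v_\eta$ in $L^2({\rm P})$, in probability. By Proposition 3.3, the $L^2({\rm P})$ norms involved are bounded by a nonrandom constant. The squared distances therefore tend to zero in expectation.

It remains to apply (3.4) with $h=\iota_\eta$ and (3.5) with $h=v_\eta$. ∎

**Proof of Theorem 2.3.** Theorem 2.2 gives convergence of the finite-dimensional distributions. Both processes are linear and continuous in $\eta$. By Theorem 2.1, their increments are sub-Gaussian with respect to $C\|\cdot\|$, uniformly in $n$. Dudley's bound (van der Vaart and Wellner 1996, Corollary 2.2.8) yields
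$$\mathrm E\sup_{\eta,\eta'\in\mathcal F,\ \|\eta-\eta'\|\leq\delta}|\mathbb G_n(\eta)-\mathbb G_n(\eta')|\leq C\int_0^\delta\sqrt{\log N(\varepsilon/2,\mathcal F,\|\cdot\|)}\,d\varepsilon,$$
and likewise for $\widehat{\mathbb G}_n$. Since $\mathcal F$ is totally bounded, this proves asymptotic tightness. ∎

**Proof of Corollary 2.1.** In this proof, constants may depend on all the data of the corollary. Let $p:=\lambda f_1/f$. Consider i.i.d. pairs $(Z_i,L_i)$, where $Z_i$ has density $f$ and, given $Z_i$, the label $L_i$ is Bernoulli with parameter $p(Z_i)$. Conditionally on $E_n:=\{\sum_iL_i=m\}$, this is the two-sample model, up to the order of the observations. The event $E_n$ has probability at least $n^{-1/2}/C$.

Put $\zeta_i:=L_iJ(F(Z_i))-v(Z_i)$ and $r_i:=J(F_n(Z_i))-J(F(Z_i))$. Then, for some nonrandom $c_n$,
$$\sum_iL_iJ(F_n(Z_i))-\sum_i\zeta_i=c_n+X_0+X_1+X_2.$$
Here $X_0:=S_n(\eta)-\mathrm ES_n(\eta)-\sum_i\iota_\eta(Z_i)$, while $X_1$ and $X_2$ are the sums of $(L_i-p(Z_i))r_i$ over the first and second halves of the indices.

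By Theorem 2.2, $\mathrm EX_0^2=o(n)$. For $k=1,2$, conditioning on the $Z_i$ gives
$$\mathrm EX_k^2\leq n\,\mathrm E\int\big(J(\widehat F_n)-J(F)\big)^2d{\rm P}=o(n).$$

We now condition on $E_n$. The function $p$ is continuous with mean $\lambda$, so $p(1-p)$ is not a.e. zero. Outside an event of exponentially small probability, the sum of $p(Z_i)(1-p(Z_i))$ over each half is thus at least $n/C$.

A sum of independent Bernoulli variables with variance $V$ has atoms of size at most $CV^{-1/2}$ (the Kolmogorov–Rogozin inequality). Hence, off the exceptional event, the probability of $E_n$ given all the $Z_i$ and the labels of one half is at most $Cn^{-1/2}$.

Each $X_k$ involves the labels of at most one half, and $\mathrm EX_k^4=O(n^4)$. It follows that
$$\mathrm E[X_k^2\mid E_n]\leq C\,\mathrm EX_k^2+o(1)=o(n).$$
So $\operatorname{Var}(T_n-\sum_i\zeta_i)=o(n)$ in the two-sample model. The central limit theorem for $\sum_i\zeta_i$ completes the proof. ∎

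**Proof of Proposition 2.2.** Under (T), the equality case of (3.5) reads
$$\operatorname{Var}\Big(\int g(\widehat F_n)\,d{\rm P}+\int h\,d{\rm P}_n\Big)=\frac1n\,\mathrm E\operatorname{Var}_{\rm P}\big(g(\widehat F_n)-h\big)$$
for every function $g$ on the grid and every bounded measurable $h$.

The definition of $\widehat F_n$ does not involve $\rm P$. For fixed $n$, $g$ and $h$, both sides are therefore continuous in $\rm P$ for the total variation distance. Finite Gaussian mixtures satisfy (T) and are dense among absolutely continuous distributions, so the identity holds for all of these.

Taking $g=1\{|u|\leq q\}$ and $h=1_{\mathbb C}$ gives the first claim. Taking $h=0$ shows, as in the proof of Theorem 2.2, that $\widehat F_n\#{\rm P}\to\mathrm U_d$ in probability. Since ${\rm P}(|F|=q)=0$, Lemma A.4(i) gives $\mathrm E\,{\rm P}(\widehat{\mathbb C}_n\triangle\mathbb C)\to0$. This proves the second claim. ∎
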